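# Smooth Nonconvex Optimization with Generalized Orthogonality Constraints: Tight Dimension-Free Bounds on the Number of Matrix Products

Claude

*Autonomous unpublished manuscript*

**Abstract** The augmented Lagrangian method EPALMAL of Zhu, Zhang, Chu and Liao handles the constraint $X^TMX=I$ for positive semi-definite $M$. It factorizes $M$, and its convergence theorem assumes bounded iterates and gives no rate. For smooth objectives, we determine the best dimension-free rate when $M$ is accessed through matrix products. Suppose that $\|M\|_2\le1$, that a feasible starting point of bounded norm is given, and that the objective has a bounded initial gap and a Lipschitz gradient. If the nonzero eigenvalues of $M$ are at least $1/\kappa$, where $10^6\le\kappa\le\infty$, then finding an $\varepsilon$-KKT point takes $\Theta(\varepsilon^{-2}\min\{\kappa^{1/4},\varepsilon^{-1/2}\})$ products and $\Theta(\varepsilon^{-2})$ gradients. The lower bounds hold for randomized algorithms and every fixed number of columns, in high dimension. One deterministic method attains both bounds. If only the gap on the feasible set and the initial gradient are bounded, $\kappa$ is unrestricted, and the output must be feasible and at most $\varepsilon$ worse than the start, the number of products becomes $\Theta(\varepsilon^{-3})$.

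**Keywords** Generalized orthogonality constraints · Lower bounds · Matrix products · Randomized algorithms · Condition number

## 1 Introduction

We study the cost of finding an approximate Karush–Kuhn–Tucker (KKT) point of

$$\min_{X\in\mathbb R^{n\times q}}\ h(X)\quad\text{s.t.}\quad X\in\mathcal M:=\{X\mid X^TMX=I_q\},\tag{1}$$

where $h$ is smooth and possibly nonconvex, and $M$ is symmetric positive semi-definite. In discriminant analysis and canonical correlation analysis, $M$ is a large covariance matrix that is often singular or nearly so. A product with $M$ then costs a pass over the data.

For $M=I$, Riemannian gradient descent finds an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ steps [1]. For positive definite $M$ there are preconditioned Riemannian methods [11], as well as a landing method that uses only products with $M$ [12]. Jiang *et al.* [5] give a locally exact penalty that allows singular $M$. The guarantees we know for methods based on products deteriorate as the smallest positive eigenvalue of $M$ tends to zero. Euclidean projection onto $\mathcal M$ would remove this dependence from the number of gradient steps. However, it is an unbalanced Procrustes problem, and that problem is NP-hard [10].

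Zhu *et al.* [16] allow any positive semi-definite $M$, together with nonsmooth terms and linear equations. Their method EPALMAL builds a proximal metric from a singular value decomposition of $M$. They prove that its limit points are KKT points if its iterates are bounded. This raises a quantitative question: what can be guaranteed for all positive semi-definite $M$, without a factorization and without assuming bounded iterates? Lower bounds are known for unconstrained problems [2], affine constraints [8] and linear systems [4]. We know of none that captures the role of $M$ in (1).

We answer the question for smooth objectives. Let $\|M\|_2\le1$, let the nonzero eigenvalues of $M$ be at least $1/\kappa$, and let a feasible point of bounded norm be given. Under the assumptions of Section 2, the optimal dimension-free costs are as follows.

| Setting | Gradients | Products with $M$ |
|---|---|---|
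| $h$ bounded below, $\kappa\ge10^6$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2}\min\{\kappa^{1/4},\varepsilon^{-1/2}\})$ |
| $h$ bounded below, $\kappa$ unrestricted | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-5/2})$ |
| $h$ bounded below only on $\mathcal M$, $\kappa$ unrestricted, descent output (Definition 1) | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-3})$ |

Thus the condition number can be removed from the number of gradients at no loss. Removing it from the number of products raises the exponent of $1/\varepsilon$. In comparison, EPALMAL with fixed parameters and summable tolerances can need $\Omega(\kappa\varepsilon^{-2})$ gradients.

The first two lower bounds also apply to the model of [16], which contains our instances. The upper bounds do not cover its nonsmooth terms or linear equations.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Further, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, $\|X\|_M^2=\langle X,MX\rangle$ and $s_+=\max\{s,0\}$. The vectors $e_j$ are coordinate vectors, and

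$$E(X):=X^TMX-I_q.$$

### 1.2 Organization

Section 2 describes the problem class and the oracle model. Section 3 gives the lower bounds, and Section 4 gives a method that attains them. Section 5 treats EPALMAL, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Assumptions and Preliminaries

### 2.1 Basic Assumptions

Fix an integer $q\ge1$ and constants $L,\Delta,G>0$ and $r\ge1$. The constants in our complexity bounds may depend on these five numbers, but not on $n$, $\kappa$ or $\varepsilon$.

**Assumption 1**

(i) $0\preceq M\preceq I$, and the nonzero eigenvalues of $M$ are at least $1/\kappa$, where $\kappa\in[1,\infty]$.

(ii) A point $X^0\in\mathcal M$ with $\|X^0\|_2\le r$ is given.

(iii) $\nabla h$ is $L$-Lipschitz on $\mathbb R^{n\times q}$, $\|\nabla h(X^0)\|\le G$, and $h(X^0)-\inf_{\mathcal M}h\le\Delta$.

**Assumption 2** $\|\nabla h(X)\|\le G$ for all $X\in\mathcal M$ with $h(X)\le h(X^0)$.

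In [16], $h$ is bounded below on the whole space. The quantitative form of that condition is

$$h(X^0)-\inf_{\mathbb R^{n\times q}}h\le\Delta.\tag{2}$$

It implies Assumption 2 with $G=\sqrt{2L\Delta}$, because $\|\nabla h(X)\|^2\le2L(h(X)-\inf h)$.

### 2.2 Preliminaries on the Oracle Model

**Definition 1** A matrix $X$ is an *$\varepsilon$-KKT point* if $\|E(X)\|\le\varepsilon$ and $\|\nabla h(X)+MX\Lambda\|\le\varepsilon$ for some symmetric $\Lambda$. It is a *descent $\varepsilon$-KKT point* if, in addition, $X\in\mathcal M$ and $h(X)\le h(X^0)+\varepsilon$.

An algorithm receives $X^0$ and the constants, and it has two oracles:

- A *gradient call* returns $(h(X),\nabla h(X))$ at any $X$, feasible or not.
- A *product* returns $MZ$ for a matrix $Z$ with any number of columns.

All other computation is free and may be randomized. An algorithm has *size $K$* if the number of gradient calls plus the total number of multiplied columns is at most $K$.

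Our lower bounds allow any $K$, with $n$ growing linearly in $K$. Some such condition is necessary, since $n$ columns reveal $M$. Our method uses only products with $q$ columns.

### 2.3 Preliminaries on Accelerated Methods

Let $f(Y)=\max_{\Lambda\in\mathcal D}\mathcal L(Y,\Lambda)$, where $\mathcal D$ is compact and $\mathcal L$ is affine in $\Lambda$. Suppose that each $\mathcal L(\cdot,\Lambda)$ is $\mu$-strongly convex with a $\beta$-Lipschitz gradient. Put $\alpha=\sqrt{\mu/\beta}$ and

$$f_U(Y)=\max_{\Lambda\in\mathcal D}\{\mathcal L(U,\Lambda)+\langle\nabla_Y\mathcal L(U,\Lambda),Y-U\rangle\}.$$

Nesterov's method for functions of this type [9, Section 2.3] starts from $V_0=Y_0$ and sets

$$U_j=\frac{Y_j+\alpha V_j}{1+\alpha},\qquad Y_{j+1}=\arg\min_Y\Big\{f_{U_j}(Y)+\frac\beta2\|Y-U_j\|^2\Big\},\qquad V_{j+1}=Y_j+\frac{Y_{j+1}-Y_j}{\alpha}.\tag{3}$$

**Lemma 1** *With $f^*=\min f$, we have $f(Y_j)-f^*\le2(1-\alpha)^j(f(Y_0)-f^*)$.*

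*Proof* We include the standard argument because $\mathcal D$ is infinite. We have $f_U+\frac\mu2\|\cdot-U\|^2\le f\le f_U+\frac\beta2\|\cdot-U\|^2$. Hence, for every $P$,

$$f(Y_{j+1})+\tfrac\beta2\|P-Y_{j+1}\|^2\le f(P)+\tfrac{\beta-\mu}2\|P-U_j\|^2.$$

Take $P=(1-\alpha)Y_j+\alpha Y^*$, where $Y^*$ minimizes $f$. Then $P-Y_{j+1}=\alpha(Y^*-V_{j+1})$ and

$$\|P-U_j\|^2\le\frac{\alpha^2}{1+\alpha}\big(\alpha\|Y^*-Y_j\|^2+\|Y^*-V_j\|^2\big).$$

Bounding $f(P)$ by strong convexity shows that $f(Y_j)-f^*+\frac\mu2\|V_j-Y^*\|^2$ contracts by the factor $1-\alpha$. Its initial value is at most $2(f(Y_0)-f^*)$. ∎

## 3 Hard Instances and Lower Bounds

The construction draws the first column of $X$ to the tip of an ellipsoid with a long semi-axis $R$. At the tip, a gradient of unit size produces a multiplier of size $R$. This multiplier is large enough to transmit a force along a path of $\sqrt R$ coordinates encoded in $M$. The objective joins about $\varepsilon^{-2}$ such paths in series. Reaching the tip requires $R\lesssim1/\varepsilon$, and the spectrum requires $R\le\sqrt\kappa$.

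### 3.1 Construction

In this subsection and Appendix A, $O(\cdot)$ hides absolute constants, and $\nu>0$ is a sufficiently small absolute constant. Let

$$1000\le R\le\nu/\varepsilon,\qquad\lambda_0\in\{R,\ R^2/100\},\qquad\ell=\lceil2\sqrt{\lambda_0}\rceil,\qquad\sigma=1000\varepsilon,\qquad T=\lfloor\nu^2/\sigma^2\rfloor.$$

Then $T\ge1$, $4\lambda_0\le\ell^2\le9\lambda_0$ and $81\lambda_0\le R^2$.

**One path.** Let $\Gamma$ be the tridiagonal matrix, indexed by $0,\dots,\ell$, of the quadratic form

$$(z_0^2+z_\ell^2)/\ell+\sum_{j=1}^\ell(z_j-z_{j-1})^2.$$

We have $\Gamma\preceq4I$. Direct multiplication gives $(\Gamma^{-1})_{jk}=(\ell+j)(2\ell-k)/(3\ell)$ for $j\le k$. Put $D=\operatorname{diag}(\sqrt\ell,1,\dots,1,\sqrt\ell)$ and $A=\frac14D^{-1}\Gamma D^{-1}$. Then

$$A\preceq I,\qquad\|A^{-1}\|_2\le\operatorname{tr}A^{-1}\le9\ell^2\le81\lambda_0,\qquad(A^{-1})_{\{0,\ell\}\times\{0,\ell\}}=\frac{4\ell^2}3\begin{pmatrix}2&1\\1&2\end{pmatrix}.\tag{4}$$

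**Hidden paths.** Let $d$ be a large integer. For $1\le i\le T$ and $1\le j\le\ell$, draw independent Haar orthogonal matrices $O_{i,j}\in\mathbb R^{d\times d}$ and independent uniform unit vectors $u_{i,0}\in\mathbb R^d$. Set

$$U_{i,0}=I,\qquad U_{i,j}=O_{i,j}U_{i,j-1},\qquad u_{i,j}=U_{i,j}u_{i,0}.$$

Consider vectors $y$ with blocks $y_{i,j}\in\mathbb R^d$, where $1\le i\le T$ and $0\le j\le\ell$. Let $\mathcal A$ have the block $A_{jk}U_{i,j}U_{i,k}^T$ in position $((i,j),(i,k))$, and zero blocks between different values of $i$. Thus $\mathcal A$ is orthogonally similar to a direct sum of copies of $A$. Its nonzero blocks are known multiples of $I$, $O_{i,j}$ and $O_{i,j}^T$.

**Joining the paths.** Fix nondecreasing, piecewise polynomial $C^2$ functions $\Psi,\Phi,\pi,\varphi$ on $\mathbb R$, with finitely many pieces, such that:

- $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$;
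- $\Phi$ is nonnegative and bounded, and $\Phi'=1$ on $[-3,3]$;
- $\pi$ is bounded, and $\pi(s)=s$ on $[-2,2]$;
- $\varphi\le3$, and $\varphi(s)=s$ for $s\le2$.

Define $a_i(y)=\langle u_{i,0},y_{i,0}\rangle/\sigma$, $b_i(y)=\langle u_{i,\ell},y_{i,\ell}\rangle/\sigma$ and $b_0=1$. Let

$$F(y)=-\sigma^2\sum_{i=1}^T\Psi(b_{i-1})\Phi(a_i),\qquad\varrho(y)=\Big(1-\Psi\Big(\frac{\|y\|}{4R}\Big)\Big)y,\qquad\tilde F=F\circ\varrho.\tag{5}$$

Different terms of $F$ involve disjoint orthonormal coordinates. Therefore $F\le0$, $|F|=O(\nu^2)$, $\|\nabla F\|=O(\nu)$ and $\|\nabla^2F\|_2=O(1)$. The same estimates hold for $\tilde F$. Moreover, $\|\varrho(y)\|\le4R$ for all $y$, and $\varrho(y)=y$ when $\|y\|\le2R$.

**The long axis.** Let $\psi$ be the odd function with

$$\psi'(t)=\begin{cases}\max\{(R^2-t^2)^{-1/2},\ |t|-R+3\},&|t|\le R-2,\\1,&R-2\le|t|\le R+1,\\(R+2-|t|)_+,&|t|\ge R+1.\end{cases}$$

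Then $\psi'$ is $1$-Lipschitz, $0\le\psi'\le1$ and $|\psi|=O(1)$.

**Instance I.** Take $\lambda_0=R$ and $M=\operatorname{diag}(I_q,R^{-2},\mathcal A)$. Write the first column of $X$ as $(x',t,y)$ according to these blocks, and let

$$h(X)=-\psi(t)+\omega\tilde F(y)-\frac14\sum_{j=2}^q\pi(X_{jj}),\qquad\omega=\operatorname{sign}(t)\,\Psi(|t|-R+2).\tag{6}$$

**Instance II.** Take $\lambda_0=R^2/100$ and the singular matrix $M=\operatorname{diag}(I_q,R^{-2},\mathcal A,0)$. Write the first column as $(x',t,y,z)$, put $\omega=\Psi(z/R-1)$, and let

$$h(X)=-\psi(t)+\omega\tilde F(y)-\frac14\sum_{j=2}^q\pi(X_{jj})+\frac{R^2}{100}\Psi\Big(\frac zR\Big)\Big(1-\pi\Big(\frac tR\Big)\Big)-\varphi\Big(\frac zR\Big).\tag{7}$$

In both instances $X^0=[e_1,\dots,e_q]$, so $\|X^0\|_2=1$. The nonzero eigenvalues of $M$ lie in $[R^{-2},1]$, and $\nabla h$ is $O(1)$-Lipschitz.

In Instance I, $|h|=O(q)$ and $\|\nabla h\|=O(\sqrt q)$ everywhere. This $h$ is globally subanalytic, so it also has the Kurdyka–Łojasiewicz property required in [16]. In Instance II, $\|\nabla h(X^0)\|=O(\sqrt q)$. Since $|t|\le R$ and $X_{jj}\le1$ on $\mathcal M$, it also satisfies $h(X^0)-\inf_{\mathcal M}h=O(1)$.

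### 3.2 Complexity Analysis

The first lemma says that every admissible output is correlated with the last hidden vector. In Instance I this includes saddle points and maximizers.

**Lemma 2** *Every $\varepsilon$-KKT point of Instance I, and every descent $\varepsilon$-KKT point of Instance II, satisfies $b_T(\varrho(y))\ge1$.*

*Proof* See Appendix A.

The second lemma says that the hidden vectors can only be discovered one at a time.

**Lemma 3** *For each $K\ge1$ there is $d\le K\operatorname{poly}(1/\varepsilon)$ with the following property in both instances. An algorithm of size $K$ that uses fewer than $T\ell$ products outputs a point with $b_T(\varrho(y))<\frac12$ with probability at least $9/10$. The same holds for an algorithm of size $K$ that uses fewer than $T$ gradient calls.*

*Proof* See Appendix B.

**Theorem 1** *There are $c,\bar\varepsilon>0$, depending only on $q,L,\Delta,G$, such that the following hold for all $0<\varepsilon\le\bar\varepsilon$ and $K\ge1$, in some dimension $n\le K\operatorname{poly}(1/\varepsilon)$.*

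*(i) Let $\kappa\in[10^6,\infty]$. There is a random instance satisfying Assumptions 1 and 2 and (2) on which every algorithm of size $K$ with fewer than*

$$c\,\varepsilon^{-2}\min\{\kappa^{1/4},\varepsilon^{-1/2}\}$$

*products finds an $\varepsilon$-KKT point with probability at most $1/10$.*

*(ii) There is a random instance satisfying Assumption 1 with $\kappa=\infty$ on which every algorithm of size $K$ with fewer than $c\,\varepsilon^{-3}$ products finds a descent $\varepsilon$-KKT point with probability at most $1/10$.*

*Both conclusions also hold for algorithms of size $K$ with fewer than $c\,\varepsilon^{-2}$ gradient calls.*

*Proof* For (i), use Instance I with $R=\min\{\sqrt\kappa,\nu/\varepsilon\}$. For (ii), use Instance II with $R=\nu/\varepsilon$. In both cases $R\ge1000$ for small $\varepsilon$, and $T=\Theta(\varepsilon^{-2})$. The path length is $\ell=\Theta(\sqrt R)$ in (i) and $\ell=\Theta(R)$ in (ii). Lemmas 2 and 3 now give the bounds.

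To meet the prescribed constants, multiply $h$ by a small factor $\theta=\theta(q,L,\Delta,G)\le1$. A (descent) $\varepsilon$-KKT point for $\theta h$ is a (descent) $\varepsilon/\theta$-KKT point for $h$. It therefore suffices to carry out the construction with $\varepsilon/\theta$ in place of $\varepsilon$. ∎

*Remark 1* The function $F$ is a one-sided version of the chain of Carmon *et al.* [2], who also compose with a bounded map to control large queries. Quadratic paths were inserted between nonconvex links in the minimax lower bounds [7,14]. Conditional Haar invariance is used in [3], and high eigenvalue multiplicity is used against randomized methods in [13]. The new ingredients here are the creation of a large multiplier from bounded data and the exclusion of all other KKT points for every $q$.

## 4 A Method Attaining the Lower Bounds

The method takes approximate projected gradient steps on the convex set $\mathcal C=\{Y\mid E(Y)\preceq0\}$ and then rounds back to $\mathcal M$. Given the current point $X\in\mathcal M$ and $a\ge0$, define

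$$m_a(Y)=\langle\nabla h(X)-2aMX,\,Y-X\rangle+L\|Y-X\|^2.$$

Since $\operatorname{tr}E(Y)=2\langle MX,Y-X\rangle+\|Y-X\|_M^2$, we have

$$m_a(Y)=m_0(Y)-a\operatorname{tr}E(Y)+a\|Y-X\|_M^2.\tag{8}$$

Smoothness of $h$ gives

$$h(Y)\le h(X)+m_0(Y)-\tfrac L2\|Y-X\|^2.\tag{9}$$

For $M=I$, it is classical to make the objective concave and pass to the convex hull; see [6]. Here full concavity would need $a\ge L/\lambda_{\min}(M)$, which is impossible for singular $M$. The next lemma shows that concavity along the range of $X^0$ is enough. Put $a_0=Lr^2$.

**Lemma 4** (Rounding) *Let $Y\in\mathcal C$, and let $-E(Y)=\sum_{i=1}^q\delta_iw_iw_i^T$ be a spectral decomposition. Using only the products $MY$ and $MX^0$, one can compute $V=\sum_it_iv_iw_i^T$ such that $Y+V\in\mathcal M$, $\|v_i\|_M=1$ and $\|v_i\|\le r$. Either one of the following can be required in addition:*

*(a) $m_0(Y+V)\le m_{a_0}(Y)$;*

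*(b) $t_i^2\le\delta_i$ for all $i$.*

*Proof* The vectors $y_i=Yw_i$ are $M$-orthogonal, and $\|y_i\|_M^2=1-\delta_i$. We treat $i=1,\dots,q$ in turn. Choose a unit vector $s\in\mathbb R^q$ such that $v_i=X^0s$ is $M$-orthogonal to the current $y_j$ for all $j\ne i$. This is possible because there are only $q-1$ linear conditions. Then $\|v_i\|_M=1$ and $\|v_i\|\le r$.

The equation $\|y_i+tv_i\|_M^2=1$ reads

$$t^2+2t\,v_i^TMy_i-\delta_i=0.$$

Its roots satisfy $t_-\le0\le t_+$ and $t_-t_+=-\delta_i$. Replace $y_i$ by $y_i+t_iv_i$, where $t_i$ is a root. This preserves $M$-orthogonality, so the final matrix is feasible.

For (b), take the root of smaller modulus. For (a), consider the quadratic $Q=m_0-a_0\operatorname{tr}E$. Its leading coefficient along $v_iw_i^T$ is $L\|v_i\|^2-a_0\le0$, so one of the two roots does not increase $Q$. Choosing that root each time gives $m_0(Y+V)=Q(Y+V)\le Q(Y)\le m_{a_0}(Y)$ by (8). ∎

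Set

$$\tau=\frac{\varepsilon^2}{484Lr^2}.$$

---

**Algorithm 1** (Approximate minimization of $m_a$ over $\mathcal C$)

**Input:** $X\in\mathcal M$, $\nabla h(X)$, $a$, and a mode, *coarse* or *fine*.

1. Compute $W=MX$, its smallest singular value $s$, and $Z=X-s^2W(W^TW)^{-1}$.
2. Set $S=\max\{m_a(Z),2\tau\}$, $b=2S/s^2$ and $\alpha=\sqrt{L/(L+b)}$. Set $\vartheta=\frac12$ in coarse mode and $\vartheta=\alpha^2/(2q)$ in fine mode.
3. Starting from $X$, run $J=\lceil\alpha^{-1}\ln(2/\vartheta)\rceil$ steps of (3) with $\mu=2L$, $\beta=2(L+b)$ and
$$\mathcal L(Y,\Lambda)=m_a(Y)+\langle\Lambda,E(Y)\rangle,\qquad\mathcal D=\{\Lambda\succeq0\mid\operatorname{tr}\Lambda\le b\}.$$
4. With $v=\lambda_{\max}(E(Y_J))_+$, return $(s^2Y_J+vZ)/(s^2+v)$.

---

**Algorithm 2** (Projection and rounding for (1))

For $k=0,1,\dots$, with $X=X^k$:

1. Evaluate $\nabla h(X)$. Let $Y$ be the output of Algorithm 1 with $a=a_0$ in coarse mode.
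2. If $m_{a_0}(Y)\le-\tau$, round $Y$ by Lemma 4(a) to obtain $X^{k+1}$, and go to the next $k$.
3. Otherwise run Algorithm 1 with $a=2a_0$ in fine mode. Round its output by Lemma 4(b) and return the result.

---

*Remark 2* The method does not use $\kappa$, $\Delta$ or $G$. Each step of (3) needs one product, $MU_j$. The dual of its subproblem maximizes a concave quadratic over the $q\times q$ matrices in $\mathcal D$, and we assume that this small problem is solved exactly. For convex problems, the dependence of accelerated rates on the smoothness of the Lagrangian is studied in [15].

**Theorem 2** *Let Assumption 1 hold and let $0<\varepsilon\le\min\{1,L\}$. Algorithm 2 returns a descent $\varepsilon$-KKT point after at most $1+484Lr^2\Delta/\varepsilon^2$ gradient calls and $O(\varepsilon^{-3})$ products. If Assumption 2 also holds, the number of products is*

$$O\big(\varepsilon^{-2}\min\{\kappa^{1/4},\varepsilon^{-1/2}\}\big).$$

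*Proof* See Appendix C.

Theorems 1 and 2 together give the table in Section 1.

## 5 Comparison with EPALMAL

EPALMAL alternates a gradient step in $X$ with a proximal step in a feasible copy of $X$. The weight of the proximal step is proportional to the inverse of the smallest positive eigenvalue of $M$, and it also acts on the kernel of $M$. This slows the method even on a three-dimensional example with a convex objective.

Let $q=1$, $M=\operatorname{diag}(1,1/\kappa,0)$, $X^0=e_1$ and

$$h(x)=\tfrac12(x_1-1)^2+\tfrac12x_2^2-2\varepsilon x_3+\tfrac12\big(x_3-\tfrac1{4\varepsilon}\big)_+^2.\tag{10}$$

For $\varepsilon\le\frac12$, Assumptions 1 and 2 and (2) hold with $L=\Delta=r=1$ and $G=\sqrt2$. We regard (10) as an instance of the model of [16] with no nonsmooth terms and the trivial linear equation $Y=0$.

**Proposition 1** *Run EPALMAL on (10) with the proximal matrices of [16, Section 4], starting both copies at $e_1$ with zero multipliers. Suppose that its parameters do not depend on $\kappa$ or $\varepsilon$, that its multiplier box contains zero, and that its tolerances $\varepsilon_k$ are summable. Then, for all sufficiently small $\varepsilon$ and all $1\le\kappa<\infty$, it makes $\Omega(\kappa\varepsilon^{-2})$ gradient calls before either copy is an $\varepsilon$-KKT point.*

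*Proof* See Appendix D.

The tolerances $\varepsilon_k=0.999^k$ used in [16] are summable. On the same instances, Algorithm 2 needs $O(\varepsilon^{-2})$ gradient calls for every $\kappa$.

## 6 Conclusions

For smooth problems with a bounded feasible start, we have determined how the dimension-free cost of finding an approximate KKT point of (1) depends on $\varepsilon$ and on large $\kappa$. Neither a factorization of $M$ nor an assumption of bounded iterates is needed. When the objective is bounded below, ill-conditioning costs a factor $\min\{\kappa^{1/4},\varepsilon^{-1/2}\}$ in products and nothing in gradients. We have not determined the optimal dependence on $r$ and $q$, or whether the same upper bounds hold with a nonsmooth term such as $\|X\|_1$.

## Appendix A Proof of Lemma 2

We first reduce the KKT conditions to an equation for one column.

**Lemma 5** *Let $R^{-2}I\preceq M\preceq I$, $R\ge1$ and $R\varepsilon\le\nu$. Suppose that $Me_j=e_j$ and $g\perp e_j$ for $2\le j\le q$, and that $\beta:=\|M^{-1/2}g\|\ge1$. Suppose also that $\|E(X)\|\le\varepsilon$ and*

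$$\|MX\Lambda-[g,\tfrac14e_2,\dots,\tfrac14e_q]\|\le\varepsilon$$

*for a symmetric $\Lambda$. Then the first column $x$ of $X$ satisfies*

$$\lambda Mx=g+w+\xi,\tag{11}$$

*where $\beta/2\le|\lambda|\le2\beta$, $w\in\operatorname{span}\{e_2,\dots,e_q\}$, $\|w\|=O(\nu)$ and $\|\xi\|\le2\varepsilon$.*

*Proof* Put $Z=M^{1/2}X$ and $v=M^{-1/2}g/\beta$. Then $\|Z^TZ-I\|\le\nu$ and

$$Z\Lambda=[\beta v,\tfrac14e_2,\dots,\tfrac14e_q]+N,\qquad\|N\|\le\nu.$$

The bracketed matrix has orthogonal columns of length at least $\frac14$. Hence $\Lambda$ is invertible and $\|\Lambda^{-1}\|_2=O(1)$.

Let $\zeta=(\zeta_1,\bar\zeta)$ be the first column of $\beta\Lambda^{-1}$. By symmetry of $\Lambda$, we have $\Lambda Z^Tv=\beta e_1+N^Tv$. Thus $Z^Tv=\zeta+O(\nu)$, and $\|\zeta\|\le1+O(\nu)$.

The first column of $Z$ is $z_1=Z\Lambda\zeta/\beta$. Therefore

$$\|z_1-\zeta_1v\|\le\tfrac14\|\bar\zeta\|+O(\nu).\tag{12}$$

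Since $\|z_1\|=1+O(\nu)$, this gives $|\zeta_1|\ge\frac34-O(\nu)$. Now multiply the vector in (12) by $Z^T$ and keep the last $q-1$ entries. We obtain

$$|\zeta_1|\,\|\bar\zeta\|\le\tfrac14\|\bar\zeta\|+O(\nu).$$

Hence $\|\bar\zeta\|=O(\nu)$, and (12) gives $|\zeta_1|=1+O(\nu)$. With $\lambda=\beta/\zeta_1$, the identity $\lambda Mx=MX\Lambda\zeta/\zeta_1$ yields (11). ∎

Next we show that a multiplier of the right size activates every path.

**Lemma 6** *If $\lambda_0/2\le\lambda\le4\lambda_0$ and $\|\lambda\mathcal Ay+\nabla F(y)\|\le2\varepsilon$, then $b_T(y)\ge1$.*

*Proof* The only nonzero blocks of $-\nabla F(y)$ are $\sigma f_iu_{i,0}$ and $\sigma f_i'u_{i,\ell}$, where $f_i=\Psi(b_{i-1})\Phi'(a_i)\ge0$ and $f_i'\ge0$. Put $\theta=4\ell^2/(3\lambda)$, so that $\theta\ge\frac43$. By (4), $2\varepsilon\|(\lambda\mathcal A)^{-1}\|_2\le324\varepsilon\le\sigma/3$. Applying $(\lambda\mathcal A)^{-1}$ therefore gives

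$$|a_i-\theta(2f_i+f_i')|\le\tfrac13,\qquad|b_i-\theta(f_i+2f_i')|\le\tfrac13.$$

Suppose that $b_{i-1}\ge1$ and $b_i<1$. Then $\theta(f_i+2f_i')<\frac43$, and consequently $-\frac13\le a_i\le3$. It follows that $f_i=1$, so $\theta<\frac43$, a contradiction. Induction from $b_0=1$ proves the lemma. ∎

*Proof of Lemma 2* Let $X$ be a point as in the statement. Approximate feasibility gives $|t|\le R+1$, $\|y\|<2R$ and $|X_{jj}|<2$. In particular, $\varrho$ is the identity near $y$.

In Instance II, delete the last row of $X$ and of the KKT residual, and the last row and column of $M$. This does not change $E(X)$. In both instances $-\nabla h(X)$ then has the form required by Lemma 5, with

$$g=(0,\ p,\ -\omega\nabla F(y)),\qquad p=-\partial h/\partial t.$$

For $|t|\le R-2$ we have $p\ge\psi'(t)\ge(R^2-t^2)^{-1/2}$, and otherwise $p\ge\frac12$. Hence $\beta\ge pR\ge1$, and Lemma 5 applies. The three blocks of (11) give

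$$\|\lambda x'\|=O(\nu),\qquad|\lambda t/R^2-p|\le2\varepsilon,\qquad\|\lambda\mathcal Ay+\omega\nabla F(y)\|\le2\varepsilon.\tag{13}$$

Since $p\ge1/R>2\varepsilon$, the numbers $\lambda$ and $t$ have the same sign. By (4) and (13), $\lambda^2y^T\mathcal Ay=O(\nu^2)(1+\lambda_0\omega^2)$. Now use $\|x'\|^2+t^2/R^2+y^T\mathcal Ay\ge1-\|E(X)\|$ and $|\lambda|\ge pR/2$ to obtain

$$1-\frac{t^2}{R^2}\le\|E(X)\|+O(\nu^2)\,\frac{1+\lambda_0\omega^2}{p^2R^2}.\tag{14}$$

We claim that

$$\omega=0\quad\Longrightarrow\quad|t|>R-2.\tag{15}$$

Indeed, if $|t|\le R-2$, then $(pR)^{-2}\le1-t^2/R^2$ and $\varepsilon\le\nu/R\le\nu(1-t^2/R^2)$. With $\omega=0$, this contradicts (14) for small $\nu$.

*Instance I.* Here $\omega=0$ whenever $|t|\le R-2$, so (15) forces $|t|>R-2$. Then $p\ge\frac12$, and the right side of (14) is $O(\nu)/R$. Thus $|t|>R-1$, which gives $p=1$ and $\omega=\operatorname{sign}t=\operatorname{sign}\lambda$.

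Moreover, $\beta^2=R^2+\nabla F^T\mathcal A^{-1}\nabla F\in[R^2,4R^2]$. Hence $|\lambda|\in[\lambda_0/2,4\lambda_0]$. By (13), Lemma 6 applies with $|\lambda|$, and $b_T\ge1$.

*Instance II.* Now $E(X)=0$. The deleted row of the KKT residual gives $|\partial h/\partial z|\le\varepsilon\le\nu/R$, where

$$\frac{\partial h}{\partial z}=\frac{R-t}{100}\Psi'\Big(\frac zR\Big)-\frac1R\varphi'\Big(\frac zR\Big)+\frac{F(y)}R\Psi'\Big(\frac zR-1\Big).$$

If $R\le z\le2R$, this derivative is at most $-1/R$, which is impossible.

Suppose that $z<R$. Then $\omega=0$, so (15) gives $p\ge1$, and (14) gives $R-|t|=O(\nu^2)/R$. If $t<0$, then

$$h(X)-h(X^0)\ge\psi(|t|)-1>\tfrac12,$$

which violates the descent condition. If $t>0$, then $\partial h/\partial z\le(O(\nu^2)-1)/R$, which is again impossible.

Thus $z>2R$, so $\omega=1$ and $R/100\le p\le R/100+1$. This gives $\lambda_0\le\beta\le2\lambda_0$. If $t\le0$, then $h(X)-h(X^0)\ge R^2/100-4>\varepsilon$. Hence $t>0$ and $\lambda>0$. By (13), Lemma 6 applies, and $b_T\ge1$. ∎

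## Appendix B Proof of Lemma 3

Fix the random bits of the algorithm. We run it against a simulator, and then show that the simulated run agrees with the true run with probability at least $9/10$.

**Products.** Label the successive products by the pairs $(i,j)$, $1\le i\le T$, $1\le j\le\ell$, in lexicographic order. After the algorithm has produced its output, append zero queries until all labels have been used.

The simulator initially discloses $u_{1,0}$. At product $(i,j)$ it does the following, in order.

1. For every undisclosed matrix $O_{i',j'}$ other than $O_{i,j}$, it discloses the products of that matrix and its transpose with the relevant blocks of the query.
2. It discloses all of $O_{i,j}$.
3. If $j=\ell$ and $i<T$, it discloses $u_{i+1,0}$.

These data determine the true product with $M$. At a gradient call, let $i$ be the largest index for which $u_{i,0}$ has been disclosed. The simulator answers using only the first $i$ terms of $F$. This answer depends only on disclosed data.

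Put $m=2K+1$. At any time, each undisclosed orthogonal matrix is known on a subspace of dimension at most $m$. Conditionally on the disclosed data, these matrices are independent, and each is uniformly distributed among the orthogonal maps consistent with the data. The undisclosed vectors $u_{i,0}$ remain independent and uniform. This follows by induction from Haar invariance, because each query is determined by earlier disclosures.

Fix $i$. Let $\mathcal G_0$ be the information available just before $u_{i,0}$ is disclosed. For $j\ge1$, let $\mathcal G_j$ be the information just before $O_{i,j}$ is disclosed, and let $P_j$ project onto the subspace on which $O_{i,j}$ is known at that time. The projector $P_j$ is already $\mathcal G_{j-1}$-measurable, since nothing about $O_{i,j}$ is disclosed between these two times.

Write

$$u_{i,j}=O_{i,j}P_ju_{i,j-1}+O_{i,j}(I-P_j)u_{i,j-1}.$$

Given $\mathcal G_j$, the first term is fixed. The second is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $d-m$. Hence every $\mathcal G_j$-measurable orthogonal projector $P$ of rank at most $m$ satisfies

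$$\mathbb E\|Pu_{i,j}\|^2\le\mathbb E\|P_ju_{i,j-1}\|^2+\frac m{d-m}.$$

Also $\mathbb E\|P_1u_{i,0}\|^2\le m/d$. By induction, every $\mathcal G_\ell$-measurable projector of rank at most $m$ satisfies

$$\mathbb E\|Pu_{i,\ell}\|^2\le\frac{(\ell+1)m}{d-m}.\tag{16}$$

Consider all gradient queries, and the output, that occur before $O_{i,\ell}$ is disclosed. Let $P$ project onto the span of their blocks $y_{i,\ell}$. Each of these points satisfies $b_i(\varrho(y))\le4R\|Pu_{i,\ell}\|/\sigma$. Choose

$$d=m+\lceil640\,T(\ell+1)mR^2/\sigma^2\rceil.$$

By (16), Markov's inequality and a union bound over $i$, the following event has probability at least $9/10$: for every $i$, all these points satisfy $b_i(\varrho(y))<\frac12$.

On this event, consider a gradient call answered with the first $i$ terms of $F$. None of the matrices $O_{k,\ell}$ with $k\ge i$ has been disclosed, so $b_k(\varrho(y))<\frac12$ for all $k\ge i$. All omitted terms therefore vanish near the query, and the answer is correct. Thus the two runs coincide. The output precedes the disclosure of $O_{T,\ell}$, so it satisfies $b_T(\varrho(y))<\frac12$.

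**Gradients.** Now disclose all the orthogonal matrices at the start. After the $i$th gradient query is made, disclose $u_{i,0}$ and answer with the first $i$ terms of $F$.

For each $k$, the vector $u_{k,\ell}$ is uniform and independent of the first $k$ gradient queries. Since there are fewer than $T$ calls, $u_{T,\ell}$ is also independent of the output. With the same $d$, Markov's inequality shows that all the corresponding values $b_k(\varrho(y))$ are below $\frac12$ with probability at least $9/10$. On this event the two runs coincide, and the conclusion follows as before. ∎

## Appendix C Proof of Theorem 2

**The inner method.** For a unit vector $w$ we have $1=w^TX^TMXw\le\|X\|_2\|Ww\|$. Also $M/\kappa\preceq M^2\preceq M$. Hence

$$1\le1/s\le\min\{\sqrt\kappa,\ \|X\|_2\}.\tag{17}$$

Expanding $Z^TMZ$ and using $M\preceq I$ gives

$$E(Z)\preceq-2s^2I+s^4(W^TW)^{-1}\preceq-s^2I,\qquad\|Z-X\|\le s\sqrt q.\tag{18}$$

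The function minimized in Step 3 is $f(Y)=m_a(Y)+bv$, where $v=\lambda_{\max}(E(Y))_+$. For any $Y$, let $\hat Y=(s^2Y+vZ)/(s^2+v)$. The function $\lambda_{\max}(E(\cdot))$ is convex, so $\hat Y\in\mathcal C$ by (18). Convexity of $m_a$, together with $m_a(Z)\le S$ and $bs^2=2S$, gives

$$m_a(\hat Y)\le\frac{s^2f(Y)-vS}{s^2+v}\le\max\{f(Y),-2\tau\}.\tag{19}$$

Since $f(X)=0$, we have $f^*\le0$. By Lemma 1, the output $Y\in\mathcal C$ of Algorithm 1 therefore satisfies

$$m_a(Y)\le\max\{(1-\vartheta)f^*,-2\tau\}.\tag{20}$$

**Oracle counts.** By Lemma 4(a) and (9), each accepted step satisfies

$$h(X^{k+1})\le h(X^k)-\tau-\tfrac L2\|X^{k+1}-X^k\|^2.$$

There are thus at most $\Delta/\tau$ accepted steps, which proves the bound on gradient calls. The squared step lengths sum to at most $2\Delta/L$. By the Cauchy–Schwarz inequality,

$$\|X^k-X^0\|\le\Delta\sqrt{2/(L\tau)}\le32r\Delta/\varepsilon.\tag{21}$$

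Hence $1/s=O(\min\{\sqrt\kappa,1/\varepsilon\})$ by (17), and $\tau/s^2=O(1)$. Using (18) and $\|MX\|\le\sqrt q$, we get

$$b\le\frac{2\sqrt q}s\big(\|\nabla h(X^k)\|+4a_0\sqrt q\big)+2Lq+\frac{4\tau}{s^2}=O\Big(\frac{1+\|\nabla h(X^k)\|}s\Big).$$

A coarse call and its rounding use $O(\sqrt{1+b/L})$ products. Under Assumption 2, this is $O(\min\{\kappa^{1/4},\varepsilon^{-1/2}\})$. Under Assumption 1 alone, (21) gives $\|\nabla h(X^k)\|=O(1/\varepsilon)$, so it is $O(1/\varepsilon)$.

The fine call costs an extra factor $O(\log(2/\varepsilon))$, but it occurs only once. Both bounds on products follow.

**The last iteration.** Let $X$ be the last iterate. The coarse test failed, so (20) gives $f^*>-2\tau$ for the coarse call. Since $f=m_{a_0}$ on $\mathcal C$,

$$m_{a_0}>-2\tau\quad\text{on }\mathcal C.\tag{22}$$

From now on, $f,\mathcal L,\mathcal D,b,\vartheta$ refer to the fine call, and $Y$ is its output. By (8), $m_{2a_0}\ge m_{a_0}>-2\tau$ on $\mathcal C$. Applying (19) to the minimizer of $f$ shows that $f^*>-2\tau$ here too. By (20),

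$$m_{2a_0}(Y)\le\min\{0,\ f^*+\eta\},\qquad\eta:=2\tau\vartheta=\frac{L\tau}{q(L+b)}.\tag{23}$$

Put $\delta=-\operatorname{tr}E(Y)=\sum_i\delta_i$. From (8), (22) and (23),

$$a_0(\delta+\|Y-X\|_M^2)\le2\tau,\qquad m_{a_0}(Y)\le0.$$

The value of $m_{a_0}$ at $(X+Y)/2\in\mathcal C$ is $\frac12m_{a_0}(Y)-\frac L4\|Y-X\|^2$, and it exceeds $-2\tau$. Let $X^{\rm out}=Y+V$ be the rounded point. Lemma 4(b) gives $\|V\|^2\le r^2\delta$ and $\|V\|_M^2\le\delta$. Altogether,

$$\|Y-X\|\le\sqrt{8\tau/L},\qquad\|V\|\le\sqrt{2\tau/L},\qquad\|X^{\rm out}-X\|_M\le2\sqrt{\tau/a_0}.\tag{24}$$

By the minimax theorem, there is $\Lambda^*\in\mathcal D$ with $\min\mathcal L(\cdot,\Lambda^*)=f^*$. In the identity

$$m_{2a_0}(Y)-f^*=[\mathcal L(Y,\Lambda^*)-f^*]+\langle\Lambda^*,-E(Y)\rangle,$$

both terms on the right are nonnegative. Each is therefore at most $\eta$. The first bound and smoothness give

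$$\|\nabla_Y\mathcal L(Y,\Lambda^*)\|\le2\sqrt{(L+b)\eta}\le2\sqrt{L\tau}.\tag{25}$$

The second bound, together with $\|Mv_i\|\le1$ and $0\preceq\Lambda^*\preceq bI$, gives

$$\|MV\Lambda^*\|\le\sum_i\sqrt{\delta_i\,b\,w_i^T\Lambda^*w_i}\le\sqrt{qb\eta}\le\sqrt{L\tau}.\tag{26}$$

Take the multiplier $\Lambda=2\Lambda^*-4a_0I$. Then

$$\begin{aligned}\nabla h(X^{\rm out})+MX^{\rm out}\Lambda={}&\nabla_Y\mathcal L(Y,\Lambda^*)+2MV\Lambda^*+\nabla h(X^{\rm out})-\nabla h(X)\\&-2L(Y-X)-4a_0M(X^{\rm out}-X).\end{aligned}$$

By (24)–(26), its norm is at most $(4+7\sqrt2+8r)\sqrt{L\tau}\le22r\sqrt{L\tau}=\varepsilon$.

Finally, $X^{\rm out}$ is feasible and $\mathcal L(Y,\Lambda^*)\le m_{2a_0}(Y)\le0$. By (8), (9) and (24)–(26),

$$\begin{aligned}h(X^{\rm out})-h(X)&\le m_{2a_0}(X^{\rm out})=\mathcal L(Y+V,\Lambda^*)\\&\le\langle\nabla_Y\mathcal L(Y,\Lambda^*),V\rangle+L\|V\|^2+\langle MV\Lambda^*,V\rangle\le7\tau\le\varepsilon.\end{aligned}$$

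Since $h(X)\le h(X^0)$, the output is a descent $\varepsilon$-KKT point. ∎

## Appendix D Proof of Proposition 1

We use the parameter names $\rho_k,\gamma_1,\gamma_3,\mu,\varepsilon_k$ of [16]. Let $x$, $z$ and $\bar\lambda$ be the third coordinates of the primal variable, its feasible copy and the safeguarded multiplier of their difference. These coordinates evolve independently of the others. Put $u=\rho(x-z)+\bar\lambda$, where $\rho\ge\rho_0$ is the current penalty parameter.

A point whose third coordinate is at most $1/(4\varepsilon)$ has KKT residual at least $2\varepsilon$. It therefore suffices to bound the time until $x$ or $z$ exceeds $1/(4\varepsilon)$. Until then, an inner iteration acts as follows.

1. The gradient step replaces $u$ by $(1-1/\beta)u+2\varepsilon/\beta$, where $1<\beta=\gamma_1(1+1/\rho)\le\beta_0:=\gamma_1(1+1/\rho_0)$.
2. The proximal step adds $u/(\gamma_3\kappa\rho)$ to $z$ and multiplies $u$ by $1-1/(\gamma_3\kappa)\in(0,1)$.

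Let $u_k$ be the value of $u$ at the start of outer iteration $k$. After $j$ gradient steps of that iteration,

$$|u|\le2\varepsilon+(1-1/\beta_0)^j|u_k|.$$

The normal space of $\mathcal M$ lies in the range of $M$. The stopping test [16, (11)] therefore gives $|u|\le\varepsilon_{k-1}$ at the end of outer iteration $k$. The new multiplier is the projection of $u$ onto an interval containing zero, so its modulus is also at most $\varepsilon_{k-1}$. The penalty grows by a factor of at most $\mu$. With $\varepsilon_{-1}=0$, it follows that

$$|u_{k+1}|\le\mu(\varepsilon_{k-1}+\varepsilon_{k-2})+\varepsilon_{k-1}.$$

Since $u_1=0$, the sum $\sum_k|u_k|$ is bounded independently of $\kappa$ and $\varepsilon$. So is $|x-z|\le(|u|+|\bar\lambda|)/\rho_0$. Summing the increments of $z$, we find that after $J$ inner iterations in total,

$$\max\{|x|,|z|\}\le C+\frac{2\varepsilon J}{\kappa\rho_0},$$

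where $C$ depends only on the parameters of the method. For $\varepsilon\le1/(8C)$, exceeding $1/(4\varepsilon)$ requires $J\ge\rho_0\kappa/(16\varepsilon^2)$. Each inner iteration makes a gradient call. ∎
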